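# Benign Overfitting and the Implicit Loss of Hard-Margin Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimum trace norm matrix that fits every observed binary label with margin one. Entries are observed independently, at rates within a constant factor of the average or below it. The sides of the matrix are comparable, and the average number of observations per row is at least polylogarithmic and is sublinear. For an arbitrary target matrix, and all sample sizes outside a vanishing fraction on a logarithmic scale, we show that the hinge losses of the solution on most entries approach those of a non-random near-minimizer of an explicit convex risk. The same risk determines the margin. If the conditional mean of the labels can be approximated at low trace norm, as in every exchangeable latent variable model, no sample sizes are excluded and the solution is Bayes consistent under any pattern of independent label noise. The results are asymptotic and give no rates.

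## 1 Introduction

Maximum-margin matrix factorization (MMMF) [1] predicts the entries of an $n\times m$ sign matrix from a sample $S$ of labeled entries. Its hard-margin form has no parameter to tune:

$$\text{minimize } \|X\|_\Sigma \quad\text{s.t.}\quad yX_{ia}\ge 1\quad \forall (i,a,y)\in S, \tag{1}$$

where $\|X\|_\Sigma$ is the trace norm. This problem is feasible whatever the labels are. If they are noisy, the solution memorizes them and its trace norm grows to order $\sqrt{(n+m)|S|}$, where the generalization bounds of [1, 2] no longer tend to zero. Consistency results for noisy binary matrices accordingly rely on a norm constraint or a threshold [3, 4].

Memorizing noise can be harmless [5]. For Euclidean maximum-margin classifiers with Gaussian or nearly orthogonal features, the limiting predictor minimizes a squared hinge loss, possibly a weighted one [6, 7]. For the trace norm, the closest published result we know of is by Zhou, Dai, Koehler and Srebro [8]. They prove consistency of the minimum norm interpolant for dense Gaussian measurements of a low-rank matrix, with additive noise of constant variance and a diverging aspect ratio. The direct analogue of their Gaussian inequality is false for sampled entries (Section 6).

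Here we determine what (1) learns from sampled entries, in the regime described in the abstract. We identify the risk that it implicitly minimizes, which differs from the squared hinge risk (Section 2). Like the bounds of [1], our first theorem allows any target matrix and needs no noise model, though it excludes a few sample sizes. Our second gives Bayes consistency whenever some matrix of small trace norm is nearly optimal for the squared hinge loss. Both cover all nearly optimal solutions of (1) simultaneously. We construct approximate primal and dual solutions for the population (Section 3), transfer them to the sample (Section 4), and then control the unobserved entries (Section 5).

## 2 Interpolation as Risk Minimization

**Sampling** An *example* is a triple $z=(i,a,y)$ with $y=\pm1$. Fix $\pi_z\ge0$ with $\pi_{i,a,1}+\pi_{i,a,-1}\le1$, and a rate $p$. Independently for each entry $ia$, the sample $S$ contains at most one example on $ia$, and contains $z$ with probability $p\pi_z$. Uniform sampling of a fixed target $Y$ is the case $\pi_{iay}=\mathbf 1[y=Y_{ia}]$. Other choices give label noise and non-uniform or label-dependent sampling. Write

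$$N=n+m,\qquad d=pN,\qquad s=dN,\qquad \langle f\rangle=\frac1{N^2}\sum_z\pi_zf_z .$$

Then $\mathbb E\sum_{z\in S}f_z=s\langle f\rangle$, and $\langle f\rangle/\langle1\rangle$ is the mean of $f$ on a fresh example. Our bounds are informative when $\langle1\rangle$ is bounded below, which is the condition on shape and rates in the abstract. Throughout, we fix a sequence $p_N\to0$ and assume

$$\log^7N\le d\le p_NN. \tag{2}$$

Let $r_z(X)=(1-yX_{ia})_+$ be the hinge loss and $\nu(X)=\|X\|_\Sigma/(N\sqrt d)$. Let $\nu^*$ be the least value of $\nu$ on the feasible set of (1). We write $[x]$ for $x$ clipped to $[-1,1]$.

**The implicit risk** Treat the rows and columns as $N$ vertices. For weights $w_z\ge0$, let $P(w)$ be the symmetric $N\times N$ matrix with $P(w)_{ia}=\frac1N\sum_y\pi_{iay}w_{iay}^2$ on row–column pairs and zeros elsewhere. Products, reciprocals and inequalities of vectors are entrywise.

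**Definition 1.** *Weights $w$ are admissible if $1/g+P(w)g\le1$ for some positive $g\in\mathbb R^N$. The implicit risk of $X$ is $R(X)=\sup\{\langle w\,r(X)\rangle : w\text{ admissible}\}$.*

The dual of (1) bounds the spectral norm of a sparse matrix of multipliers [1]. Admissibility ensures that the fluctuations of the multipliers $w_z/\sqrt d$ meet this bound asymptotically.

The risk $R$ is convex. The weights $w=1/2$ are admissible, and all admissible weights have $P(w)\mathbf 1\le1$ and $\langle w^2\rangle\le1/2$. Hence $\frac12\langle r\rangle\le R\le\langle r^2\rangle^{1/2}$, and $R$ is 1-Lipschitz in $r$ for the norm $\langle(\cdot)^2\rangle^{1/2}$.

**Theorem 1.** *For every $\varepsilon>0$ there are $\zeta,C_\varepsilon>0$ such that the following holds for all large $N$ and every $\pi$. For each $d$ satisfying (2), with $\log d$ outside a set of Lebesgue measure at most $C_\varepsilon\log\log N$ (depending on $\pi$), there is a non-random $X^\circ$ with $\nu(X^\circ)\le\varepsilon$ and*

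$$R(X^\circ)\le R(X)+\varepsilon\quad\text{whenever }\nu(X)\le1/\varepsilon .$$

*With probability at least $1-\varepsilon$, we have $|\nu^*-R(X^\circ)|\le\varepsilon$, and every feasible $X$ with $\nu(X)\le\nu^*+\zeta$ satisfies*

$$\big\langle\min(1,|r(X)-r(X^\circ)|)\big\rangle\le\varepsilon. \tag{3}$$

In particular $\langle\mathbf 1[yX\le0]\rangle\le\langle\mathbf 1[yX^\circ\le\sqrt\varepsilon]\rangle+\sqrt\varepsilon$. For comparison with the exceptional set, $\log d$ ranges over an interval of length about $\log N$ when, say, $p_N=1/\log N$.

Let $M_{ia}$ be the mean label of entry $ia$ given that it is observed, or zero if it never is.

**Theorem 2.** *Consider a sequence of problems satisfying (2). Suppose that some non-random $X^*$ has $\nu(X^*)\to0$ and $\langle r(X^*)^2\rangle-\langle r(M)^2\rangle\to0$. Then $\nu^*-R(M)\to0$ in probability. Moreover, uniformly over feasible $X$ with $\nu(X)\le\nu^*+o(1)$,*

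$$\big\langle|[X]-M|\big\rangle\to0\quad\text{and}\quad\langle\mathbf 1[y\ne\operatorname{sign}X]\rangle-\langle\mathbf 1[y\ne\operatorname{sign}M]\rangle\to0\quad\text{in probability.}$$

For example, let $M_{ia}=f(\xi_i,\xi_a)$, where the rows and the columns have independent i.i.d. latent variables and $f$ is any fixed measurable function into $[-1,1]$. Approximating $f$ in $L_2$ by finite sums of products of bounded functions gives matrices of trace norm $O(N)$, so the hypothesis holds. Hard-margin MMMF is thus universally consistent for such models, and its clipped output estimates the label probabilities.

To see how $R$ behaves, let sampling be uniform. Suppose the hinge loss has second moment $\sigma^2$ on each entry of an $\alpha N\times\alpha N$ block and vanishes elsewhere. Then $R=\sigma\alpha^{3/2}/2$, whereas $\langle r^2\rangle^{1/2}=\sigma\alpha$. (On the block, take $w=r/(2\sigma\sqrt\alpha)$, $g=2$ and $A=\sigma\sqrt\alpha/2$ in Definition 1 and Lemma 3(i) below.) So $R$ discounts losses confined to few users and items.

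The same calculation gives the margin under uniform noise. Let $n=m$ in Theorem 2, with uniform sampling and each label flipped with a fixed probability $\eta\in(0,\frac12]$. The value of (1) is then $(1+o(1))\sqrt{\eta(1-\eta)\,n|S|}$.

## 3 Population Certificates

Given weights $w$ and vectors $A,g\in\mathbb R^N$, write

$$P=P(w),\qquad q_z=g_iA_a+g_aA_i,\qquad u_i=\frac1N\sum_{z\ni i}\pi_zw_z,\qquad \hat w=w\,\mathbf 1\big[w\le\sqrt d/\log^3N\big].$$

Note that $\sum_iu_i=2N\langle w\rangle$, and that $u_i\le1$ for admissible $w$. The number $\sqrt d\,A_i$ will be the squared length of the feature vector of vertex $i$.

**Definition 2.** *A $(\zeta,c)$-certificate is a non-random tuple $(X^\circ,w,A,g)$, with $w\ge0$, such that*

- *(C1) $c\le A\le1/c$, $\ 1\le g\le1/c$, $\ \sum_ig_i^2\le4N$, $\ 1/g+Pg\le1$, and $g^2\,PA\le A-c$;*
- *(C2) $\nu(X^\circ)\le\zeta$ and $\langle(r(X^\circ)-wq)^2\rangle\le\zeta^2$;*
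- *(C3) $|\langle wyX\rangle|\le\zeta\|X\|_{\max}/\sqrt d$ for all $X$, where $\|\cdot\|_{\max}$ is the max-norm of [1];*
- *(C4) $\sum_i|A_i-u_i|\le\zeta N$;*
- *(C5) $\langle(1+q^2)(w-\hat w)^2\rangle\le\zeta^2$.*

The inequality $g^2PA\le A$ and the Schur test with the vector $A/g$ give

$$\|\operatorname{Diag}(g)\,P\operatorname{Diag}(g)\|_2\le1. \tag{4}$$

**Lemma 3.** *(i) If $A\ge0$, $g>0$ and $g^2PA\le A$, then $\langle vwq\rangle\le\frac1{2N}\sum_iA_i$ for every admissible $v$. (ii) A certificate satisfies $R(X^\circ)\le\langle w\rangle+2\zeta$, and $R(X)\ge\langle w\rangle-\sqrt\zeta\,(1+2\nu(X))$ for all $X$.*

*Proof.* (i) Let $\gamma$ witness the admissibility of $v$. Multiply $2vwg_i\le v^2\gamma_i+w^2g_i^2/\gamma_i$ by $\pi_zA_j/(2N^2)$, and sum over examples and both orderings $(i,j)$ of their vertices:

$$\langle vwq\rangle\le\frac1{2N}\sum_i\Big(A_i(P(v)\gamma)_i+\frac{g_i^2(PA)_i}{\gamma_i}\Big)\le\frac1{2N}\sum_iA_i .$$

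(ii) The first claim follows from (i), (C2) and (C4). For the second, take a factorization $X=UV'$ with $\|U\|_{\rm Fro}^2+\|V\|_{\rm Fro}^2=2\|X\|_\Sigma$. At most $2\sqrt\zeta\,\nu(X)N$ vertices have squared length above $\sqrt{d/\zeta}$. Setting $w$ to zero at these vertices preserves admissibility and lowers $\langle w\rangle$ by at most $2\sqrt\zeta\,\nu(X)$. The rest of $X$ has max-norm at most $\sqrt{d/\zeta}$. Now use $r\ge1-yX$ and (C3). $\square$

**Lemma 4.** *For every $\zeta\in(0,1)$ there are $c,C_\zeta>0$ such that, for large $N$:*

*(i) for every $\pi$, a $(\zeta,c)$-certificate exists unless $\log d$ lies in a set of measure at most $C_\zeta\log\log N$;*

*(ii) under the hypotheses of Theorem 2, one exists with $X^\circ=X^*$.*

*Proof.* Let $c=c_0\zeta^2$ for a small absolute constant $c_0$. For $A\ge c$ and $h=1/g\in[c,1]^N$, put

$$\mathcal L(X,A,h)=\frac1{2N}\sum_i\big((1-h_i)A_i+ch_i\big)+\Big\langle\frac{r(X)^2}{2q}\Big\rangle,\qquad f(\mu)=\min_{X,A}\max_h\ \mathcal L+\mu\|X\|_{\max}.$$

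The objective is convex in $(X,A)$, concave in $h$, and coercive at $h\equiv c$. It therefore has a saddle point $(X^\circ,A,h)$. Testing $X=0$, $A\equiv1$ shows $0\le f\le1$, and testing $h\equiv c$ then shows $\sum_iA_i\le4N$. Take $\mu=\zeta/\sqrt d$ and $w=r(X^\circ)/q$.

**Stationarity** Optimality in $X$ gives (C3) and $\langle wyX^\circ\rangle=\mu\|X^\circ\|_{\max}$. Optimality in $A$ gives $h+Pg\le1$, with equality where $A_i>c$. Optimality in $h$ gives $g^2PA\le A-c$, with equality where $h_i>c$. (If $h_i=1$, row $i$ of $P$ vanishes and optimality forces $A_i=c$.)

Wherever $A_i=c$, row $i$ of $P$ vanishes, so we may reset $h_i=1$ without changing $\mathcal L$ or these relations. Now $h+Pg=1$ everywhere. Equivalently $g=1+g\,Pg$, and (4) gives $\sum_ig_i^2\le4N$. Also

$$u_i-\frac1N\sum_{z\ni i}\pi_zw_zyX^\circ=\frac1N\sum_{z\ni i}\pi_zw_z^2q_z=A_i-h_i\big(A_i-g_i^2(PA)_i\big).$$

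The last subtracted term lies in $[0,c+cA_i]$. Changing signs of rows or columns preserves the max-norm, so (C3) yields

$$\sum_i|A_i-u_i|\le5cN+2N\mu\|X^\circ\|_{\max}. \tag{5}$$

**Choice of scale** Let $\beta=c^5\zeta^2/20$, and exclude $d$ if $f(\mu\log^4N)-f(\mu/2)>\beta$. The function $f$ is monotone with values in $[0,1]$, so the integral of this difference over $\log d$ is at most $2\log(2\log^4N)$. The excluded set thus has the stated measure. For other $d$,

$$\mu\|X^\circ\|_{\max}\le2\big(f(\mu)-f(\mu/2)\big)\le2\beta,$$

which gives $\nu(X^\circ)\le\zeta$.

Let $(X_1,A_1)$ be optimal for the penalty $\mu\log^4N$. Put $r_1=r(X_1)$, and form $q_1\ge2c$ from $A_1$ and $g$. Since $h+Pg=1$, completing the square gives

$$\mathcal L(X_1,A_1,h)=\frac c{2N}\sum_ih_i+\langle wr_1\rangle+\Big\langle\frac{(r_1-wq_1)^2}{2q_1}\Big\rangle .$$

The same identity at $(X^\circ,A)$ gives $f(\mu)=\frac c{2N}\sum_ih_i+\langle w\rangle$. By (C3), $\langle wr_1\rangle+\mu\|X_1\|_{\max}\ge\langle w\rangle$. Hence the last average in the display is at most $f(\mu\log^4N)-f(\mu)\le\beta$.

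We have $r_1\le1+\|X_1\|_{\max}\le1+\sqrt d/(\zeta\log^4N)$. For large $N$, this is at most $wq_1/2$ wherever $w\ne\hat w$. Therefore $\langle(w-\hat w)^2\rangle\le4\beta/c$.

**Trimming** At most $4cN$ vertices have $A_i>1/c$. At these, set $w=0$, $X^\circ=0$ and $A_i=c$. Then (C1) and (C3) hold, and $\nu(X^\circ)$ does not grow. The affected examples have $\langle\cdot\rangle$-mass at most $4c$, which gives (C2). The vector $u$ moves by $O(\sqrt c\,N)$ in $\ell_1$, so (5) gives (C4). Finally $q\le2/c^2$ gives (C5).

For (ii), fix $X=M$, drop the penalty, and take a saddle point in $(A,h)$ only. Since $\sum_y\pi_{iay}\,y(1-yM_{ia})=0$, we have $\langle wyX\rangle=0$ for all $X$. Also $w\le1/c$, so $\hat w=w$. Stationarity and trimming of $w$ and $A$ give (C1) and (C4) as before. The same zero-mean identity gives $\langle r(M)(r(X^*)-r(M))\rangle\ge0$, so

$$\langle(r(X^*)-r(M))^2\rangle\le\langle r(X^*)^2\rangle-\langle r(M)^2\rangle\to0. \tag{6}$$

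This proves (C2) with $X^\circ=X^*$. $\square$

The next two sections prove the following statement.

**Theorem 5.** *Let $\varepsilon>0$, and let $\zeta$ be small enough in terms of $\varepsilon$. For each $c>0$, all large $N$ and every $(\zeta,c)$-certificate, with probability at least $1-\varepsilon$: $|\nu^*-\langle w\rangle|\le\varepsilon$, and (3) holds for every feasible $X$ with $\nu(X)\le\nu^*+\zeta$.*

Theorem 1 follows from Theorem 5 and Lemmas 3(ii) and 4(i). For Theorem 2, use Lemma 4(ii) instead, and use (6) to replace $X^*$ by $M$. Then

$$|[X]-M|=|\min(r(X),2)-r(M)|\le2\min(1,|r(X)-r(M)|),$$

and the excess classification error is $\langle|M|\,\mathbf 1[\operatorname{sign}X\ne\operatorname{sign}M]\rangle\le\langle|[X]-M|\rangle$.

## 4 The Margin of the Sample

Fix a certificate. Below, $C$ denotes absolute constants, while $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ with the other parameters fixed. We write $\iota$ for non-random quantities whose upper limit as $N\to\infty$ tends to zero with $\zeta$, uniformly in $c$. *Typically* means with probability $1-\iota$. We write $H\bullet Z=\operatorname{tr}HZ$.

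As in the semi-definite form of (1), we work with $N\times N$ matrices $Z\succeq0$. Let $X(Z)$ be $\sqrt d$ times the row–column block of $Z$. Then

$$\nu(X(Z))\le\frac{\operatorname{tr}Z}{2N},\qquad\|X(Z)\|_{\max}\le\sqrt d\,\max_iZ_{ii}.$$

Every $X$ equals $X(Z)$ for some $Z=Z(X)$ of trace $2N\nu(X)$ [1, Lemma 3].

**Lemma 6 ([9, 10, 11]).** *Let $H$ be symmetric with zero diagonal and independent centered entries above it. Suppose $|H_{ij}|\le2\log^{-3}N$, and that the matrix $\tilde P$ of variances has row sums $O(1)$. For fixed symmetric $H_0$ and fixed $G\succ0$ with $\|G\|_2=O(1)$, with probability at least $1-2N^{-2}$,*

$$\lambda_{\max}(H_0+H)\le\lambda_{\max}\big(H_0+G^{-1}+\operatorname{Diag}(\tilde P\operatorname{diag}G)\big)+o(1).$$

This is [11, Theorem 2.14] with $t=3\log N$, whose parameters $v,\sigma_*,R$ are all $O(\log^{-3}N)$ here. Lehner's formula [9], [10, Lemma 2.4] bounds the free model in that theorem by $\lambda_{\max}(H_0+G^{-1}+\mathbb EHGH)$. The off-diagonal entries of $\mathbb EHGH$ are $\tilde P_{ij}G_{ij}$, and their absolute row sums are $o(1)$ by Cauchy–Schwarz.

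Let $\tilde S$ be $S$, or a subsample obtained by deleting examples independently. Let $H(\tilde S)$ be the symmetric bipartite matrix obtained by centering the entries $d^{-1/2}\sum_y\mathbf 1[(i,a,y)\in\tilde S]\,y\,\hat w_{iay}$. It satisfies the assumptions of Lemma 6, with $\tilde P\le P$. Typically, for all $Z\succeq0$ with diagonal at most 2, and $X=X(Z)$,

$$\Big|\frac{H(\tilde S)\bullet Z}{2N}-\frac1s\sum_z\big(\mathbf 1[z\in\tilde S]-\Pr(z\in\tilde S)\big)\,w_z\,yX\Big|\le\iota. \tag{7}$$

Indeed, the difference is the same centered sum with weights $w-\hat w$. As in [1, 2], Grothendieck's inequality reduces its supremum to a maximum over at most $2^N$ rank-one sign matrices. By symmetrization, the expected supremum is at most $C\langle(w-\hat w)^2\rangle^{1/2}\le C\zeta$.

The next lemma adapts the theory of the quadratic vector equation [12], where (4) and the exponent $1/3$ also appear.

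**Lemma 7.** *Let $H=H(\tilde S)$. For non-random $\frac12\le\gamma\le g$, put $L(\gamma)=\operatorname{Diag}(1/\gamma+\tilde P\gamma)-H$ and $G=L(\gamma)^{-1}$. With probability $1-o(1)$:*

*(i) $L(\gamma)\succeq c_1I$, where $c_1>0$ depends only on $c$;*

*(ii) $\max_i|G_{ii}-\gamma_i|=o(1)$;*

*(iii) $\sum_{ia\text{ observed in }\tilde S}(G_{ia}-\gamma_i\gamma_aH_{ia})^2=o(N)$;*

*(iv) for fixed $\eta\in(0,1]$, the eigenvalues $x\le\eta$ of $L(g)$ satisfy $\sum1/x\le6\eta^{1/3}N$.*

*Proof.* (i) Use Lemma 6 with $H_0=-\operatorname{Diag}(1/\gamma+\tilde P\gamma)$ and test matrix $\operatorname{Diag}(\gamma+\beta A)$, where $\beta=c^3/4$. Since $\gamma^2\tilde PA\le A-c$,

$$\frac1{\gamma+\beta A}-\frac1\gamma+\beta\tilde PA\le\beta\Big(-\frac c{\gamma^2}+\frac{\beta A^2}{\gamma^3}\Big)\le-\frac{\beta c^3}2 .$$

Thus (i) fails with probability $O(N^{-2})$. Taking $\gamma=g$ gives $H\prec I$. As $H$ is bipartite, $\|H\|_2\le1$ and $\|H\|_{\rm Fro}^2\le N$.

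(ii) Let $b$ be column $i$ of $H$, and $G^{(i)}$ the inverse of $L(\gamma)$ with vertex $i$ removed. These are independent, and

$$1/G_{ii}=1/\gamma_i+(\tilde P\gamma)_i-b'G^{(i)}b .$$

Condition on the minor, which is $\succeq c_1I$ whenever (i) holds. Talagrand's concentration inequality for the convex Lipschitz function $|(G^{(i)})^{1/2}b|$ gives $b'G^{(i)}b=\sum_j\tilde P_{ij}G^{(i)}_{jj}+o(1)$, simultaneously for all $i$. Since $G^{(i)}_{jj}=G_{jj}-G_{ij}^2/G_{ii}$ and $\max_{ij}\tilde P_{ij}=o(1)$, we may replace $G^{(i)}_{jj}$ by $G_{jj}$.

With $x=\operatorname{diag}G-\gamma$, we obtain $x_i=\gamma_iG_{ii}(\tilde Px)_i+o(1)$. So $\xi=\max_i|x_i|/A_i$ satisfies

$$\xi\le(1+O(\xi))(1-c^2)\,\xi+o(1).$$

Hence $\xi$ is either $o(1)$ or above a positive constant. Apply this to $\sigma H$, with variances $\sigma^2\tilde P$, for $\sigma$ in a fine fixed grid of $[0,1]$. At $\sigma=0$ we have $\xi=0$. By (i), $\xi$ changes between grid points by $O(1)$ times the mesh. So $\xi=o(1)$ throughout.

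(iii) Let $G^{ia}$ be the inverse of $L(\gamma)$ after setting $H_{ia}=H_{ai}=0$, or zero if that matrix is not $\succeq c_1I/2$. On the events in (i) and (ii), the resolvent expansion gives

$$G_{ia}=G^{ia}_{ia}+H_{ia}\big(G^{ia}_{ii}G^{ia}_{aa}+(G^{ia}_{ia})^2\big)+O(H_{ia}^2)=(\gamma_i\gamma_a+o(1))H_{ia}+O(|G^{ia}_{ia}|).$$

On the event in (i), $\sum_{ia}(G^{ia}_{ia})^2=O(\|G\|_{\rm Fro}^2+\|H\|_{\rm Fro}^2)=O(N)$. Off that event the sum is $O(N^2)$, so its expectation is $O(N)$. Since $G^{ia}$ is independent of whether $ia$ is observed, the sum over observed entries has expectation $O(pN)=o(N)$.

(iv) The monotone map $\gamma\mapsto1/(1/g+\eta+\tilde P(g-\gamma))$ sends $[0,g]$ into $[\frac12,g]$, so it has a fixed point $\gamma$. Then $L(\gamma)=L(g)+\eta I$, and $\Delta=g-\gamma$ satisfies $\Delta/(g\gamma)=\eta+\tilde P\Delta$. Take the inner product with $\Delta$. By (4), $\Delta'\tilde P\Delta\le\sum_i\Delta_i^2/g_i^2$, so

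$$\sum_i(\Delta_i/g_i)^3\le\sum_i\frac{\Delta_i^3}{g_i^2\gamma_i}\le\eta\sum_i\Delta_i\le2\eta N .$$

Hölder's inequality and $\sum_ig_i^2\le4N$ give $\sum_i\Delta_i\le2(2\eta)^{1/3}N$. By (ii), $\sum_x\big(\frac1x-\frac1{x+\eta}\big)=\sum_i\Delta_i+o(N)$. Each summand is positive, and is at least $1/(2x)$ when $x\le\eta$. $\square$

**Lemma 8.** *Typically $|\nu^*-\langle w\rangle|\le\iota$, and for every feasible $X$ with $\nu(X)\le\nu^*+\zeta$, the matrix $Z=Z(X)$ satisfies $\sum_i|Z_{ii}-u_i|\le\iota N$.*

*Proof.* Let $H=H(S)$. We first build a feasible point, in the spirit of the Gaussian wave solutions to semi-definite programs on sparse graphs [13]. Put $\beta=\zeta c^2$ and $\gamma=g-\beta A$. Then $L(\gamma)-L(g)\succeq\beta\operatorname{Diag}(A/g^2-\tilde PA)\succeq0$, so

$$Z_1=\big(L(g)^{-1}-L(\gamma)^{-1}\big)/\beta\succeq0 .$$

Let $X_1=X(Z_1)$. By Lemma 7(ii) and (C4), $\nu(X_1)\le\langle w\rangle+\iota$. By Lemma 7(iii), the observed entries of $X_1$ equal $\sqrt d\,H_{ia}(q-\beta A_iA_a)$, up to total squared error $o(s)$. Here $\beta A_iA_a\le\zeta$, and undoing the centering in $H$ costs expected squared error $O(p^2s)$. With (C2), (C5) and Markov's inequality, typically

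$$\sum_{z\in S}\big(r_z(X^\circ)-yX_1\big)^2\le\iota s .$$

Let $X_2$ equal $y\,(r(X^\circ)-yX_1)_+$ on observed entries and zero elsewhere. Then $\|X_2\|_\Sigma\le\sqrt N\|X_2\|_{\rm Fro}$ gives $\nu(X_2)\le\iota$. Since $X^\circ+X_1+X_2$ is feasible, $\nu^*\le\langle w\rangle+\iota$.

Now let $X$ be as in the statement, so that $\sum_iZ_{ii}\le\sum_iu_i+\iota N$. Put $t_i=u_i/Z_{ii}$ if $Z_{ii}>u_i$, and $t_i=1$ otherwise. The matrix $Z^t=(t_it_jZ_{ij})$ has diagonal at most one, and $yX(Z^t)\ge t_it_a\ge t_i+t_a-1$ on $S$. The sums $\hat u_i=d^{-1}\sum_{z\in S,\,z\ni i}\hat w_z$ have variance at most $1/d$, so typically $\sum_i|\hat u_i-u_i|\le\iota N$. Using $H\prec I$, (7) and (C3),

$$\sum_it_i^2Z_{ii}\ge H\bullet Z^t\ge\sum_i(2t_i-1)u_i-\iota N. \tag{8}$$

Subtracting this from the bound on $\sum_iZ_{ii}$ gives $\sum_{i:Z_{ii}>u_i}(Z_{ii}-u_i)^2/Z_{ii}\le\iota N$. By Cauchy–Schwarz, $\sum_i(Z_{ii}-u_i)_+\le\iota N$. Since $(1-t_i)u_i\le(Z_{ii}-u_i)_+$, (8) also gives $\sum_iZ_{ii}\ge\sum_iu_i-\iota N$. Both claims follow. $\square$

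## 5 Generalization of Nearly Optimal Solutions

A union bound over all matrices of trace norm $O(N\sqrt d)$ is too expensive, since they have as many degrees of freedom as there are observations. We instead hold out a small fraction $\tau$ of the sample, for the analysis only. Given the rest, the nearly optimal matrices can be covered with entropy much smaller than $\tau s$. Within each ball of the cover, a modified dual solution shows that incorrect predictions are incompatible with fitting the held-out examples.

We need a tail bound, proved by the sampling argument of [14], and the covering estimate.

**Lemma 9.** *With probability $1-o(1)$, every $X$ with $\|X\|_{\max}\le2\sqrt d$ and $yX\ge0$ on $S$ satisfies*

$$\langle\mathbf 1[r(X)>x]\rangle\le Cx^{-3/2}\quad\forall x\ge1. \tag{9}$$

*Proof.* It suffices to bound $\langle\mathbf 1[yX\le-x]\rangle$ for powers of two $1\le x\le2\sqrt d$. By Grothendieck's inequality, $X$ is a convex combination of rank-one sign matrices scaled by $4\sqrt d$. Average $k=\lceil dx^{-3/2}\rceil$ independent draws from this combination to get $\tilde X$. By Hoeffding's inequality, each entry has $|\tilde X-X|\ge x/2$ with probability at most $2e^{-\sqrt x/128}\le Cx^{-3/2}$.

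There are at most $2^{Nk}$ possible averages. By Chernoff's bound, with probability at least $1-e^{-N}$ they all satisfy

$$s\langle\mathbf 1[y\tilde X\le-x/2]\rangle\le2\,|\{z\in S:y\tilde X\le-x/2\}|+16Nk .$$

Take expectations over $\tilde X$. Since $|S|\le s$ with probability $1-o(1)$, and $Nk\le Csx^{-3/2}$, the claim follows. $\square$

**Lemma 10.** *For every $\delta>0$ there are $\eta\in(0,1]$ and an integer $K\ge2$ with the following property. Let $L\succ0$ satisfy the bound in Lemma 7(iv) for this $\eta$, and let $0<\rho\le1$. Let $\mathcal K$ be any set of matrices $Z\succeq0$ such that $\operatorname{tr}Z\le2N$, $\ L\bullet Z\le\rho N$, and*

$$\text{the eigenvalues of $Z$ in }\Big[\frac N{K\rho d},\frac{KN}{\rho d}\Big]\text{ sum to at most }\frac{2N}K. \tag{10}$$

*Then $\mathcal K$ contains a net of Frobenius radius $\delta N/\sqrt d$ with at most $e^{\delta\rho s}$ points.*

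*Proof.* Let $\Pi$ project onto the eigenvalues of $L$ that are at most $\eta$, and let $\bar\Pi=I-\Pi$. Then $\bar\Pi\bullet Z\le\rho N/\eta$. Since $Z=\Pi Z\Pi+Z\bar\Pi+(Z\bar\Pi)'\Pi$, it suffices to cover $\Pi Z\Pi$ and $Z\bar\Pi$ at a small constant times the required radius.

We use Sudakov's inequality [15]: at radius $\epsilon$, the logarithm of the covering number (the entropy) is at most $C\epsilon^{-2}$ times the squared Gaussian width. A trace norm ball of radius $T$ has width at most $CT\sqrt N$.

Put $D=\Pi(I+L/\rho)^{-1/2}$. Then $\Pi Z\Pi=D\bar ZD$, where $\bar Z\succeq0$ has trace $(I+L/\rho)\bullet Z\le3N$. Also $\|D\|_2\le1$ and $\|D\|_{\rm Fro}^2\le6\rho\eta^{1/3}N$. By Chevet's inequality [15], the width of these matrices is at most $CN\|D\|_{\rm Fro}$. Their entropy is therefore at most $C\eta^{1/3}\rho s/\delta^2$.

Next, split $Z=Z_-+Z_0+Z_+$ by eigenvalues below, inside and above the interval in (10).

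- We have $\|Z_-\bar\Pi\|_{\rm Fro}^2\le\|Z_-\|_2\,(\bar\Pi\bullet Z)\le N^2/(K\eta d)$. For large $K$, one ball covers these matrices.
- We have $\|Z_0\bar\Pi\|_\Sigma^2\le\operatorname{tr}Z_0\,(\bar\Pi\bullet Z)\le2\rho N^2/(K\eta)$. The entropy is at most $C\rho s/(K\eta\delta^2)$.
- The matrix $Z_+\bar\Pi$ has rank at most $k=2\rho d/K$, so it vanishes if $k<1$. Its trace norm is at most $T=N\sqrt{2\rho/\eta}$. At radius $T/\sqrt k=N\sqrt{K/(\eta d)}$, the entropy is at most $CNk$. Within each ball, differences have rank at most $2k$. The volumetric bound for low-rank matrices [16, Lemma 3.1] then gives total entropy at most $CNk\log\frac{CK}{\eta\delta}\le\frac{C\rho s}K\log\frac{CK}{\eta\delta}$.

Choose $\eta$ small and then $K$ large. $\square$

*Proof of Theorem 5.* Lemma 8 gives the claim about $\nu^*$. For (3), assume $\varepsilon<1$ and put

$$\alpha=\varepsilon^2/12,\qquad\mathcal E(X)=\langle[r(X)-wq]^2\rangle ,$$

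where the brackets denote clipping. By (C2), it is enough to prove $\mathcal E(X)\le3\alpha$.

**Parameters** Let $\theta=\alpha/20$, $\lambda=5/\alpha$ and $b=\theta\alpha/20$. Choose $\Lambda\ge1$ so that (9) implies $\langle r\,\mathbf 1[r>\Lambda]\rangle\le b/\lambda$. Since $\langle q\rangle\le4$ and $\langle w\rangle\le1$, each of the events $q>1/\theta$, $\ w>\lambda$ and $r>\Lambda$ then has mass at most $\alpha/5$.

Take $\delta$ small in terms of these parameters, and take $\eta,K$ from Lemma 10. We run the argument for each $\rho\in\{K^{-3},K^{-6},\dots,K^{-3K}\}$, with $\tau=\rho/(C_1\lambda)$ for a large absolute constant $C_1$. The parameter $\zeta$ is chosen last.

**The held-out block** Write $w^\ell=w\,\mathbf 1[w\le\lambda]$. Remove from $S$ each example with $w_z\le\lambda$, independently with probability $\tau$. Call the remainder $S_1$. Let $H_1=H(S_1)$, and let $L=L(g)$ be its matrix from Lemma 7. The variances of $H_1$ are at most $P-\tau P(w^\ell)$, so

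$$L\preceq I-H_1-\tau\operatorname{Diag}(P(w^\ell)g). \tag{11}$$

Let $\chi_z$ indicate that the entry of $z$ does not occur in $S_1$. Given $S_1$, the removed examples are independent across entries, and each $z$ with $w_z\le\lambda$ is among them with probability at least $\tau p\pi_z\chi_z$. Thin them to a set $B\subseteq S$ for which this probability is exact.

**The candidates** Let $X$ be feasible with $\nu(X)\le\nu^*+\zeta$. By Lemma 8, at most $\iota N$ diagonal entries of $Z(X)$ exceed 2. Zero their rows and columns to obtain $\tilde Z$, and put $\tilde X=X(\tilde Z)$. This does not depend on the split of $S$.

The matrices $X$ and $\tilde X$ differ on mass at most $\iota$. With probability $1-o(1)$ every vertex has at most $2d$ observations, so

$$\sum_{z\in S}r_z(\tilde X)\le\iota s. \tag{12}$$

Typically $s^{-1}\sum_{S_1}\hat w\ge\langle w\rangle-\tau\langle w^\ell\rangle-\iota$. The zeroed vertices contribute at most $N^{-1}\sum\hat u_i\le\iota$ to this sum. Hence

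$$\frac1s\sum_{S_1}wy\tilde X\ge\langle w\rangle-\tau\langle w^\ell\rangle-\iota .$$

In (7) for $S_1$, the subtracted mean is $\langle wy\tilde X\rangle-\tau\langle w^\ell y\tilde X\rangle$. Combining (7), (C3), (C4) and Lemma 8 shows that $Z=\tilde Z$ satisfies

$$\sum_i|Z_{ii}-A_i|\le\iota N,\qquad\frac{(I-H_1)\bullet Z}{2N}\le\tau\big\langle w^\ell(1-yX(Z))\big\rangle+\iota. \tag{13}$$

By Lemma 9, $\tilde X$ satisfies (9). The $K$ intervals in (10) are disjoint, so $\tilde Z$ satisfies (10) for at least one $\rho$. All these statements hold typically, simultaneously for all such $X$.

For each $\rho$, let $\mathcal K$ be the set of $Z\succeq0$ that satisfy (10) and (13), and for which $X(Z)$ satisfies (9). This set is determined by $S_1$. Its members have $\operatorname{tr}Z\le2N$. By (9), (11) and (13), they also have $L\bullet Z\le2N(C\lambda\tau+\iota)\le\rho N$.

Condition on an $S_1$ for which Lemma 7 holds and $|S_1|\le s$. Lemma 10 gives a net of $\mathcal K$ with at most $\exp(C_1\lambda\delta\tau s)$ points. Fix a net point $Z_0$, put $X_0=X(Z_0)$, and suppose that $\mathcal E(X_0)\ge\alpha$. Let $\mathcal K_0\subseteq\mathcal K$ be its ball, on which $\langle(X(Z)-X_0)^2\rangle\le\delta^2$.

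**A dual solution for the ball** Define

$$\Delta=r(X_0)-wq,\qquad\omega=\min(1/q,\theta)\,[\Delta],\qquad v=(w+\omega)\,\mathbf 1[w\le\lambda,\ r(X_0)\le\Lambda].$$

Since $[\Delta]\ge-wq$, we have $0\le v\le2\lambda$. We will bound from below

$$\Psi=\inf_{Z\in\mathcal K_0}\sum_{z\in B}v_z\,r_z(X(Z)).$$

Form $H_B$ from $B$ and the weights $v$ as before, centering conditionally on $S_1$. Its variances are at most $\tau P(v)$. Apply Lemma 6 with $H_0=-L-\tau\operatorname{Diag}(P(v)g)$ and $G=L^{-1}$, whose diagonal is $g+o(1)$. With (11), this gives, with conditional probability $1-o(1)$,

$$H_B\preceq I-H_1+\tau\operatorname{Diag}\big(P(v)g-P(w^\ell)g\big)+o(1)I .$$

The vectors $P(v)g$ and $P(w^\ell)g$ are at most $8\lambda^2$, so (13) lets us replace $Z_{ii}$ by $A_i$ against them. Since $N^{-1}\sum_iA_i(P(v)g)_i=\langle qv^2\rangle$, every $Z\in\mathcal K_0$, with $X=X(Z)$, satisfies

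$$\frac{H_B\bullet Z}{2N}\le\tau\Big\langle w^\ell(1-yX)+\frac q2\big(v^2-(w^\ell)^2\big)\Big\rangle+\iota .$$

On the other hand, $\sum_Bv$ concentrates, so

$$\frac1s\sum_Bv\,r(X)\ge\frac1s\sum_Bv\,(1-yX)=\tau\langle\chi v(1-yX)\rangle-\frac{H_B\bullet Z}{2N}+o(1).$$

Removing $\chi$ from the average costs at most $\langle(1-\chi)v\,r(X)\rangle\le2\lambda(\Lambda p+\delta)$. Replacing $X$ by $X_0$ costs at most $C\lambda\delta$. Therefore

$$\frac\Psi s\ge\tau\Big\langle(v-w^\ell)(1-yX_0)-\frac q2\big(v^2-(w^\ell)^2\big)\Big\rangle-C\tau\lambda\delta-\iota. \tag{14}$$

Consider the expression being averaged. It vanishes where $w>\lambda$. Where $w\le\lambda$ and $r(X_0)>\Lambda$, it is at least $-\lambda r(X_0)$, which contributes at least $-b$ in total. Elsewhere it equals

$$\omega(1-yX_0-wq)-\tfrac12q\omega^2\ \ge\ \omega\Delta-\tfrac12q\omega^2\ \ge\ \tfrac12\min(1/q,\theta)[\Delta]^2 .$$

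The first inequality holds because $\omega\le0$ whenever $1-yX_0<0$. Discarding the three events of mass at most $\alpha/5$, this part contributes at least $\frac\theta2\cdot\frac{2\alpha}5=4b$.

For small $\delta$ and $\zeta$, (14) thus gives $\Psi\ge b\tau s$ with conditional probability $1-o(1)$. As $\Psi\ge0$, we conclude that $\mathbb E[\Psi\mid S_1]\ge b\tau s/2$.

**Concentration** We use the exponential Efron–Stein inequality [17]. Let $\Psi$ be a function of independent variables, and let $\Psi^e$ be its value after resampling variable $e$. If $\sum_e\mathbb E_e(\Psi^e-\Psi)_+^2\le\sigma^2$ always holds, where $\mathbb E_e$ averages over the resampled copy, then

$$\Pr(\Psi<\mathbb E\Psi-x)\le e^{-x^2/4\sigma^2}.$$

Take a minimizer for $\Psi$ in the closure of $\mathcal K_0$. The summands are non-negative, so resampling one entry of $B$ raises $\Psi$ by at most the new summand at that minimizer. We may therefore take

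$$\sigma^2=\tau s\sup_{Z\in\mathcal K_0}\langle v^2r(X(Z))^2\rangle\le4\lambda^2(\Lambda+1)^2\tau s .$$

Hence $\Psi\ge b\tau s/4$, except with probability $e^{-c_2\tau s}$, where $c_2>0$ depends only on $b,\lambda,\Lambda$. For $\delta<c_2/(2C_1\lambda)$, a union bound gives this for all net points with $\mathcal E(X_0)\ge\alpha$, and for all $K$ values of $\rho$.

By (12), $\sum_Bv\,r(\tilde X)\le2\lambda\iota s<b\tau s/4$. So $\tilde Z$ lies in none of these balls. It does lie in one of the sets $\mathcal K$, and therefore in a ball whose center has $\mathcle E(X_0)<\alpha$. Thus $\mathcal E(X)\le2\alpha+2\delta^2+\iota\le3\alpha$. $\square$

## 6 Discussion

With Gaussian measurements, every interpolating matrix obeys a sharp bound in terms of its norm [8]. The analogue here would be $R(X)\le\nu(X)+o(1)$ for all feasible $X$, and this is false. Let $n=m$, let sampling be uniform, and let every label be $+1$. Fix $x>0$ and divide the columns into about $pn/x$ equal groups. Set $X_{ia}=-1$ if row $i$ has no observation in the group of $a$, and $X_{ia}=1$ otherwise.

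This matrix is feasible, and it errs on a fraction of about $\varphi=e^{-x}$ of each row and column. Weights proportional to $r(X)$ give $R(X)\ge\sqrt{\varphi/8}-o(1)$. After subtracting a constant matrix, the bound $\|\cdot\|_\Sigma\le\sqrt{\operatorname{rank}}\,\|\cdot\|_{\rm Fro}$ gives $\nu(X)\le\sqrt{\varphi/(2x)}+o(1)$. The ratio is unbounded in $x$. This is why our proof uses near-optimality, and not only the size of the norm.

The results have several limitations. The argument gives no useful rate. We do not know whether the exceptional sample sizes in Theorem 1 can be removed. They are those near which the best attainable risk is still changing with the norm budget. We have not treated the max-norm variant of MMMF. Finally, error is measured under the sampling distribution, so the question raised in [1] about items that a user is unlikely to rate is not addressed.
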